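# A One-Swap Proof of Adversarial Consistency in One-Stage Learning-to-Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-to-Defer (L2D) systems choose between predicting and consulting an expert, and an adversary can corrupt either choice. The main theorem of Montreuil, Yu, Carlier, Ng, and Ooi (2025a) is an $\mathcal H$-consistency bound for a surrogate designed against such attacks. We give a short, self-contained proof that compares a hypothesis with a single competitor, obtained by swapping two actions in its ranking. The theorem is false as printed: its margin term must be replaced by the standard $\rho$-margin loss, and its constant $\Psi^u(1)$ by $1/\Psi^u(1)$. We justify these corrections by counterexamples, prove the corrected theorem under the original hypotheses, and show that its constant is optimal for every admissible class. The same swap settles the regression case.

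## 1 INTRODUCTION

*Learning-to-Defer* trains a model to decide, for each input, whether to answer or to pass the input to an expert (Madras et al., 2018; Mozannar and Sontag, 2020). Montreuil et al. (2025a) study the *one-stage* problem, where both decisions are learned together, under adversarial perturbations. Their target loss charges for every action that the adversary can trigger. Their main theorem bounds its excess risk linearly by that of a cost-sensitive surrogate, for every symmetric and locally $\rho$-consistent class.

Yet the existing proof is indirect. It normalizes the costs into a probability vector and imports a consistency lemma for an auxiliary adversarial $0$–$1$ problem. It then solves both the auxiliary and the deferral problem pointwise, and compares the two in separate cases. The entire analysis of the surrogate sits inside the imported lemma.

We replace this chain, including the imported lemma, by one comparison. We make three contributions:

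1. We prove the classification bound directly from the definitions, with constant $1/\Psi(1)$, for any nondecreasing outer transform with $\Psi(0)=0<\Psi(1)$ (Theorem 4.3).
2. We show that this constant is optimal and that the printed statement is false (Proposition 4.4).
3. We derive the regression bound from the same comparison and determine exactly which offsets in the regression surrogate permit it (Theorem 4.6).

What we prove is therefore the corrected theorem, since the literal one has no proof. No assumption is added on the class, the costs, or the distribution.

## 2 RELATED WORK

**Robustness in L2D.** The losses and hypotheses studied here are those of Montreuil et al. (2025a). The lemma they import comes from the two-stage analysis of Montreuil et al. (2025b). The complementary-cost weights and the regression offset appear, without an adversary, in Mao et al. (2024). We know of no other proof of the one-stage bound.

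**Adversarial consistency.** The closest arguments are those of Awasthi et al. (2022) for sum $\rho$-margin losses and Mao et al. (2023) for comp-sum $\rho$-margin losses; see also Awasthi et al. (2023). We borrow their observations that the margin loss dominates a function of the rank, that well-separated hypotheses attain this value, and that an unstable top action pays an extra charge. That line of proof sorts the label probabilities, evaluates the optimal conditional surrogate risk, and applies the rearrangement inequality.

Swapping two scores is also a classical device. It is the elementary step behind the rearrangement inequality and behind order-preservation arguments such as those of Zhang (2004). Our contribution is to notice that one swap already yields the cost-sensitive deferral regret. The optimal surrogate risk and the auxiliary $0$–$1$ problem are then never needed.

**Negative results.** Convex surrogates are known to fail adversarial calibration (Bao et al., 2020; Awasthi et al., 2021; Meunier et al., 2022). Proposition 4.4(c) adapts their mechanism to deferral.

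## 3 PRELIMINARIES

**Task and data.** A distribution $\mathcal D$ generates an input $X\in\mathcal X\subseteq\mathbb R^d$, a target, and the outputs $m_1,\dots,m_J$ of $J\ge1$ experts. Let $\mathcal A$ be a set of $n\ge2$ actions. A hypothesis $h:\mathcal X\to\mathbb R^{\mathcal A}$ selects an action $\hat h(x)$ of maximal score, with ties resolved by any rule.

**Consistency bounds.** For a loss $\ell$, let $\mathcal C_\ell(h,x)$ be its conditional expectation given $X=x$. The risk, the best-in-class risk, and the minimizability gap are

$$
\mathcal E_\ell(h)=\mathbb E[\mathcal C_\ell(h,X)],\qquad
\mathcal E^*_\ell(\mathcal H)=\inf_{g\in\mathcal H}\mathcal E_\ell(g),\qquad
\mathcal U_\ell(\mathcal H)=\mathcal E^*_\ell(\mathcal H)-\mathbb E\Big[\inf_{g\in\mathcal H}\mathcal C_\ell(g,X)\Big].
$$

As in the original statement, these quantities are understood to be well defined and finite. An $\mathcal H$-consistency bound compares, for two losses, the quantity

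$$
\Delta_\ell(h):=\mathcal E_\ell(h)-\mathcal E^*_\ell(\mathcal H)+\mathcal U_\ell(\mathcal H)
=\mathbb E\Big[\mathcal C_\ell(h,X)-\inf_{g\in\mathcal H}\mathcal C_\ell(g,X)\Big].\tag{1}
$$

**Robustness.** Fix $\gamma,\rho>0$ and let $B(x)=\{x'\in\mathcal X:\|x'-x\|_p\le\gamma\}$. The reachability indicator and the adversarial margin loss of an action $j$ are

$$
e_j(h,x)=\sup_{x'\in B(x)}\mathbf 1\{\hat h(x')=j\},\qquad
\phi_j(h,x)=\sup_{x'\in B(x)}\Psi\Big(\sum_{k\ne j}\Psi_\rho\big(h(x')_j-h(x')_k\big)\Big).\tag{2}
$$

The link is the $\rho$-margin loss $\Psi_\rho(v)=\min\{1,\max\{0,1-v/\rho\}\}$. The outer transform $\Psi:[0,\infty)\to[0,\infty)$ is nondecreasing, with $\Psi(0)=0<\Psi(1)$. This covers the family used by Montreuil et al. (2025a),

$$
\Psi^u(v)=\int_0^v(1+s)^{-u}\,ds,\qquad u>0,
$$

for which $0<\Psi^u(1)<1$.

*Remark 1 (The margin term).* With $\Psi=\Psi^u$, the function $\phi_j$ is the adversarial comp-sum $\rho$-margin loss of Mao et al. (2023). Montreuil et al. (2025a) print the score difference in the opposite order and take the link to be $e^{-v/\rho}$. However, the lemma they import is stated in Montreuil et al. (2025b) for the piecewise-linear link above. Proposition 4.4 shows that either departure from (2) breaks the theorem.

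## 4 GUARANTEES FROM A SINGLE SWAP

The two hypotheses, symmetry and local $\rho$-consistency, are recalled in Appendix A.1. Together they ensure that every ranking of the actions is realized in the class, with margin $\rho$, throughout any given ball.

### 4.1 Classification Setting

#### 4.1.1 True Loss and Surrogates

With $K\ge2$ classes, the action set is $\mathcal A=\{1,\dots,K+J\}$. Given the label $y$, predicting class $j\le K$ costs $\mu_j=\alpha_j\mathbf 1\{j\ne y\}+\beta_j$. Deferring through action $j>K$ costs $\mu_j=\alpha_j\mathbf 1\{m_{j-K}\ne y\}+\beta_j$. The proof of the bound uses only that these costs are nonnegative.

**Definition 4.1 (Adversarial Deferral Losses for Classification).** The outcome-wise loss and its surrogate are

$$
\widetilde\ell^{\,c}_{\rm def}=\sum_{j\in\mathcal A}\mu_j\,e_j(h,x),\qquad
\widetilde\Phi^{c}_{\rm def}=\sum_{j\in\mathcal A}\Big(\sum_{i\ne j}\mu_i\Big)\phi_j(h,x).
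$$

Both losses are linear in the costs. We therefore fix $x$, drop it from the notation, and define for $c\in[0,\infty)^{\mathcal A}$

$$
L_c(h)=\sum_j c_j\,e_j(h),\qquad S_c(h)=\sum_j w_j\,\phi_j(h),\qquad w_j=\sum_{i\ne j}c_i .
$$

#### 4.1.2 Theoretical Guarantees

**Lemma 4.2 (One Swap).** *Let $\mathcal H$ be symmetric and locally $\rho$-consistent. For every $x$, every $h\in\mathcal H$, and every $c\in[0,\infty)^{\mathcal A}$, some $g\in\mathcal H$ satisfies*

$$
S_c(h)-S_c(g)\ \ge\ \Psi(1)\Big(L_c(h)-\min_j c_j\Big).
$$

The proof is in Appendix A.2. The competitor $g$ takes the ranking of $h$ at $x$, swaps the top action with a cheapest one, and holds the resulting ranking on the whole ball. The swap pays for the excess cost of the top action. Holding the ranking fixed pays for all other reachable actions. Taking expectations gives the main theorem (Appendix A.3).

**Theorem 4.3 ($\mathcal H$-consistency bound of $\widetilde\Phi^c_{\rm def}$).** *Let $\mathcal H$ be symmetric and locally $\rho$-consistent. For every distribution $\mathcal D$ and every $h\in\mathcal H$,*

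$$
\mathcal E_{\widetilde\ell^c_{\rm def}}(h)-\mathcal E^*_{\widetilde\ell^c_{\rm def}}(\mathcal H)+\mathcal U_{\widetilde\ell^c_{\rm def}}(\mathcal H)
\ \le\ \frac1{\Psi(1)}\Big(\mathcal E_{\widetilde\Phi^c_{\rm def}}(h)-\mathcal E^*_{\widetilde\Phi^c_{\rm def}}(\mathcal H)+\mathcal U_{\widetilde\Phi^c_{\rm def}}(\mathcal H)\Big).
$$

**Necessity of the corrections.** For $\Psi=\Psi^u$, Theorem 4.3 differs from the printed theorem in the constant, the sign of the margin, and the link. The next result, proved in Appendix A.4, treats these in turn. We write $\Delta_\ell$ and $\Delta_\Phi$ for the quantity (1) of the true loss and of the surrogate.

**Proposition 4.4 (Optimality and Counterexamples).** *Take the standard costs $\alpha_j=1$, $\beta_j=0$. All classes below are symmetric and locally $\rho$-consistent.*

*(a) For every such class, there are $\mathcal D$ and $h$ with $\Delta_\ell(h)=1$ and $\Delta_\Phi(h)=\Psi(1)$.*

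*(b) Reverse the score difference in (2), and use either the $\rho$-margin or the exponential link. Then there are $\mathcal H$, $\mathcal D$, and $h$ with $\Delta_\ell(h)=1$ and $\Delta_\Phi(h)=0$.*

*(c) Keep the score difference in (2), but use the exponential link and $\Psi=\Psi^u$ with $0<u\le2$. Then there are $\mathcal H$, $\mathcal D$, and hypotheses $(h_t)_{t>0}$ with $\Delta_\ell(h_t)\ge1/2$ and $\Delta_\Phi(h_t)\to0$ as $t\to0$.*

By (a), no constant below $1/\Psi(1)$ is valid. This excludes the printed constant $\Psi^u(1)<1$ for every $u>0$. Part (b) refutes the literal statement, whatever constant is used. Part (c) shows that repairing the sign alone does not suffice.

### 4.2 Regression

#### 4.2.1 True Loss and Surrogates

A rejector $r\in\mathcal R$ now scores the actions $\mathcal A=\{1,\dots,J+1\}$, and action $1$ uses a learned predictor $f\in\mathcal F$. For a target $t$ and a regression loss $\ell_{\rm reg}$, the nonnegative costs are

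$$
\tilde c_1=\alpha_1\sup_{x'\in B(x)}\ell_{\rm reg}(f(x'),t)+\beta_1,\qquad
\tilde c_j=\alpha_j\,\ell_{\rm reg}(m_{j-1},t)+\beta_j\quad(j\ge2).
$$

**Definition 4.5 (Adversarial Deferral Losses for Regression).** For an offset $\lambda\in\mathbb R$, set

$$
\widetilde\ell^{\,r}_{\rm def}=\sum_j\tilde c_j\,e_j(r,x),\qquad
\widetilde\Phi^{r}_{\rm def}=\sum_j\Big(\sum_{i\ne j}\tilde c_i\Big)\phi_j(r,x)-\lambda\tilde c_1 .
$$

Montreuil et al. (2025a) take $\lambda=J-1$ and state a bound with constant $\max\{1,\Psi^u(1)\}$.

#### 4.2.2 Theoretical Guarantees

In this setting, the infima in (1) range over $\mathcal R\times\mathcal F$.

**Theorem 4.6 ($(\mathcal R,\mathcal F)$-consistency bound of $\widetilde\Phi^r_{\rm def}$).** *Put $\Lambda=\sum_{k=0}^{J-1}\Psi(k)$. Let $\mathcal R$ be symmetric and locally $\rho$-consistent, and let $\mathcal F$ be arbitrary. If $\lambda\le\Lambda$, then for every $\mathcal D$ and every $(r,f)\in\mathcal R\times\mathcal F$,*

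$$
\Delta_\ell(r,f)\ \le\ \frac1{\Psi(1)}\,\Delta_\Phi(r,f).
$$

*If $\lambda>\Lambda$, there are such classes, a distribution, and a pair with $\Delta_\ell(r,f)\ge1$ and $\Delta_\Phi(r,f)=0$.*

The proof is in Appendix A.5. For the logistic transform $\Psi^1$ we have $\Lambda=\log J!$, so the offset $J-1$ fails exactly when $J\in\{2,3\}$.

*Remark 2 (Recovering the printed form).* If $\Psi(1)\ge1$, then $1/\Psi(1)\le\Psi(1)$ and $\Lambda\ge J-1$. Both theorems then hold with the printed constants $\Psi(1)$ and $\max\{1,\Psi(1)\}$ and the printed offset $J-1$. This applies to the normalized transform $\Psi=\Psi^u/\Psi^u(1)$. In classification, this normalization leaves the minimizers of the surrogate unchanged.

## 5 CONCLUSION

One swap in the ranking of a hypothesis proves the adversarial consistency bound for one-stage L2D, with the optimal constant. The argument needs no auxiliary classification problem and no formula for the optimal surrogate risk. One further monotonicity step covers regression. The counterexamples show why the margin term and the constant of the original statement must be corrected.

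## A Appendix

### A.1 Important Definitions

**Definition A.1 (Symmetric Class).** A class is *symmetric* if permuting the score coordinates of any member gives another member.

**Definition A.2 (Locally $\rho$-consistent Class).** Call $g$ *separated at $x$* if the actions can be listed in one order such that, at every point of $B(x)$, each action outscores all later ones by at least $\rho$. A class is *locally $\rho$-consistent* if, for every $x$, it contains a hypothesis separated at $x$.

In a class with both properties, permuting coordinates gives a separated hypothesis with any prescribed order.

The link $\Psi_\rho$ is nonnegative, equals $1$ on $(-\infty,0]$, and vanishes on $[\rho,\infty)$. Counting terms in (2) therefore gives two facts.

- **(F1)** If, at some point of $B(x)$, at least $k$ other actions score at least as high as $j$ under $h$, then $\phi_j(h)\ge\Psi(k)$.
- **(F2)** If $g$ is separated at $x$ and exactly $k$ actions precede $j$, then $\phi_j(g)=\Psi(k)$.

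### A.2 Proof of Lemma 4.2

Rename the actions $0,\dots,n-1$ so that $h(x)_0\ge\dots\ge h(x)_{n-1}$. Apply (F1) first at $x$, and then at a point where action $i$ is selected, if there is one. This gives

$$
\phi_j(h)\ge\Psi(j)\quad\text{for all }j,\qquad\qquad
\phi_0(h)\ge\Psi(1)\,e_i(h)\quad\text{for all }i\ne0.\tag{3}
$$

Let $b$ be a cheapest action. Choose $g\in\mathcal H$ separated at $x$ whose order is $0,\dots,n-1$ with $0$ and $b$ swapped (unchanged if $b=0$). By (3), (F2), and $\Psi(0)=0$,

$$
S_c(h)\ge\sum_j w_j\Psi(j)+w_0\,\phi_0(h),\qquad\quad
S_c(g)=\sum_j w_j\Psi(j)-(w_b-w_0)\Psi(b).
$$

The difference $w_b-w_0=c_0-c_b$ is nonnegative, and it is zero unless $b\ge1$. Subtracting, and using the second part of (3), we obtain

$$
\begin{aligned}
S_c(h)-S_c(g)&\ \ge\ \sum_{i\ne0}c_i\,\phi_0(h)+(c_0-c_b)\Psi(b)\\
&\ \ge\ \Psi(1)\Big(\sum_{i\ne0}c_i\,e_i(h)+c_0-c_b\Big)
\ \ge\ \Psi(1)\big(L_c(h)-c_b\big).\qquad\blacksquare
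\end{aligned}
$$

### A.3 Proof of Theorem 4.3

Fix $x$ and put $c_j=\mathbb E[\mu_j\mid X=x]$. The two conditional risks are then $L_c$ and $S_c$. Every hypothesis reaches at least one action, so $\inf_{\mathcal H}L_c\ge\min_jc_j$. With $g$ from Lemma 4.2,

$$
\Psi(1)\Big(L_c(h)-\inf_{\mathcal H}L_c\Big)\ \le\ S_c(h)-S_c(g)\ \le\ S_c(h)-\inf_{\mathcal H}S_c .
$$

Take expectations of the two outer expressions and apply (1). $\blacksquare$

Random tie-breaking is also covered. Neither $g$ nor $S_c$ depends on the tie rule, so Lemma 4.2 and the bound $L_c\ge\min_jc_j$ can be averaged over it.

### A.4 Proof of Proposition 4.4

In each example $X$ is a single point, so (1) is a conditional excess risk.

**(a)** Let the label be $1$ and let every expert answer $2$. Then $c_1=0$ and $c_j=1$ for $j\ne1$. Hence

$$
S_c(h)=(n-2)\sum_j\phi_j(h)+\phi_1(h).\tag{4}
$$

By (F1), every hypothesis has $S_c\ge s:=(n-2)\sum_{k=0}^{n-1}\Psi(k)$. By (F2), a separated hypothesis with action $1$ first has $S_c=s$ and $L_c=0$. A separated hypothesis with action $1$ second has $S_c=s+\Psi(1)$ and $L_c=1$, as required.

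**(b)** Keep the same distribution. Let $\mathcal H$ consist of the constant maps whose values are permutations of $(\rho,2\rho,\dots,n\rho)$. Identity (4) still holds, and $\sum_j\phi_j$ is constant on $\mathcal H$. With the reversed difference and either link,

$$
\phi_1(h)=\Psi\Big(\sum_{k=1}^n\Psi_\rho(k\rho-h_1)-1\Big).
$$

Both links are nonincreasing, so this expression is nondecreasing in $h_1$. A hypothesis that ranks action $1$ last therefore minimizes the surrogate. Its true loss is $1$, while the best true loss is $0$.

**(c)** Take $K=2$, $J=1$, $\mathcal X=\mathbb R$, and $X=0$. Let the label be uniform and let the expert always answer $1$. Then $c_j=1/2$ and $w_j=1$ for all three actions. Let $\mathcal H$ be the class of all affine maps $\mathbb R\to\mathbb R^3$. It is symmetric and contains separated constant maps, and $\inf_{\mathcal H}L_c=1/2$.

The function $G(q)=\Psi^u(1/q-1)$ has derivative $-q^{u-2}$, so it is convex on $(0,1]$ when $u\le2$. For $h\in\mathcal H$, let $(q_1,q_2,q_3)$ be the softmax of $h(0)/\rho$. Evaluating each supremum at $x'=0$ and using Jensen's inequality gives

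$$
S_c(h)\ge\sum_jG(q_j)\ge3G(1/3)=3\Psi^u(2).
$$

For $t>0$, the hypothesis $h_t(x')=(tx',-tx',0)$ reaches actions $1$ and $2$, so $L_c(h_t)\ge1$. As $t\to0$, its scores tend to zero uniformly on $B(0)$, so $S_c(h_t)\to3\Psi^u(2)$. $\blacksquare$

### A.5 Proof of Theorem 4.6

Fix $x$ and let $c(f)$ be the vector of conditional expected costs. Only its first coordinate depends on $f$. The conditional risks are

$$
L(r,f)=L_{c(f)}(r),\qquad T(r,f)=S_{c(f)}(r)-\lambda c_1(f).
$$

**The bound for $\lambda\le\Lambda$.** For fixed $r$, the quantity $T-\Psi(1)L$ is an affine function of $c_1(f)$, with slope

$$
\sum_{j\ne1}\phi_j(r)-\lambda-\Psi(1)\,e_1(r).
$$

This slope is nonnegative. Indeed, sorting the $J$ expert actions by their scores at $x$ and applying (F1) gives $\sum_{j\ne1}\phi_j(r)\ge\Lambda$. If $e_1(r)=1$, sort them instead at a point where action $1$ is selected. This gives $\sum_{j\ne1}\phi_j(r)\ge\sum_{k=1}^J\Psi(k)\ge\Lambda+\Psi(1)$.

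Now take any $(r',f')\in\mathcal R\times\mathcal F$, and let $f_0$ be whichever of $f,f'$ has the smaller $c_1$. Let $g\in\mathcal R$ be given by Lemma 4.2 for $r$ and $c(f_0)$. Then

$$
\begin{aligned}
T(r,f)-\Psi(1)L(r,f)&\ \ge\ T(r,f_0)-\Psi(1)L(r,f_0)\\
&\ \ge\ T(g,f_0)-\Psi(1)\min_jc_j(f_0)\\
&\ \ge\ \inf_{\mathcal R\times\mathcal F}T-\Psi(1)L(r',f').
\end{aligned}
$$

The last step uses $\min_jc_j(f_0)\le\min_jc_j(f')\le L(r',f')$. Since $(r',f')$ is arbitrary,

$$
\Psi(1)\big(L(r,f)-\inf L\big)\le T(r,f)-\inf T.
$$

Taking expectations proves the bound.

**Failure for $\lambda>\Lambda$.** Let $\mathcal R$ be the finite class from Appendix A.4(b), with $n=J+1$. Use the squared loss with $\alpha_j=1$ and $\beta_j=0$. Let the target be $0$ and let every expert output $1$. Let $\mathcal F$ consist of the two constant predictors $0$ and $a\ge1$.

Every pair with $f=0$ has $T\ge0$. If $f=a$ and $r$ ranks action $1$ last, then (F2) gives $T=(\Lambda-\lambda)a^2+C$, with $C$ independent of $a$. For large $a$ this is negative, so every minimizer of $T$ over the finite set $\mathcal R\times\mathcal F$ uses $f=a$. All actions then cost at least $1$, so such a minimizer has $L\ge1$. In contrast, $f=0$ with action $1$ ranked first has $L=0$. $\blacksquare$
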